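# Exact inference from implicit designs in linear regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Can the assumption that makes a regression causal also deliver an exact test? For the usual specifications, that assumption says that expected treatment is linear in the controls, with unknown coefficients. We construct a randomized $p$-value for sharp null hypotheses that is exactly uniform under every independent assignment process of this form, at every sample size and for all outcomes. It agrees asymptotically with the randomization test of an oracle who knows the assignment probabilities. The agreement persists when the number of controls is proportional to the sample size, where those probabilities cannot be estimated consistently. The only condition on the controls is that they remain well conditioned after any two units are deleted. This holds when leverage is bounded below $1/2$, and the constant $1/2$ is sharp. When leverage vanishes, the $p$-value also agrees with the usual robust $t$-test.

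## 1. Introduction

Knowing how treatment was assigned has two benefits. It identifies causal effects without a model for outcomes. It also yields Fisher's randomization test, whose size is exact in finite samples.

Researchers who use regression in observational studies claim the first benefit. Chen (2025) shows what the claim entails: the true assignment probabilities must coincide with an *implicit design* of the specification. For the regression

$$Y_i=\tau W_i+x_i'\gamma+\epsilon_i, \tag{1.1}$$

this means that $\mathbb E[W_i]=x_i'\delta$ for some unknown $\delta$ (see also Angrist, 1998; Blandhol *et al.*, 2025). Most other specifications he studies also have linear implicit designs.

Chen closes by asking whether implicit designs can supply the second benefit as well. He suggests treating the estimated design as the truth, and conjectures that doing so is justified in large samples when the estimate is consistent. Such a justification would be approximate. It would also exclude regressions with many controls, whose implicit designs cannot be estimated consistently.

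We ask for more:

(Q1) Is there an informative test whose size is exact for every $\delta$?

(Q2) How much does it lose relative to knowing $\delta$?

(Q3) How many controls can it accommodate?

The classical route to exactness conditions on a sufficient statistic. That route is closed here. With an intercept and distinct covariate values, the minimal sufficient statistic for $\delta$ is the whole assignment vector. Nevertheless, the answers are favorable:

(A1) There is a $p$-value that is exactly uniform under the sharp null whenever treatments are independent and have linear means.

(A2) It loses nothing asymptotically. Its difference from the oracle's randomization $p$-value tends to zero, under the null and under local alternatives.

(A3) This holds for every sequence of covariate matrices with leverage bounded below $1/2$. For Gaussian covariates, it holds whenever the ratio of controls to units tends to a limit below one. In contrast, there are covariate matrices with leverage tending to $1/2$ for which *no* exact test agrees with the oracle.

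The construction rests on a determinant identity that produces many nonlinear statistics with mean exactly zero under all linear designs. We show that these statistics approximate the ideal test, minus its size, uniformly over all possible assignments. Uniformity allows us to turn the approximation into a rejection probability.

Our question is closest to that of Rosenbaum (1984), who obtains exact tests under logit designs by conditioning. His reference set is a single point when covariates are continuous and generic. Barber and Janson (2022), Shaikh and Toulis (2021), and Heng *et al.* (2026) handle estimated designs with approximate guarantees, and Abadie *et al.* (2020) justify robust standard errors asymptotically. Maximizing over nuisance parameters (Berger and Boos, 1994; Dufour, 2006) or using tail bounds (Gossner and Schlag, 2013) controls size only from above. The finite-sample regression tests of Lei and Bickel (2021) and Wen *et al.* (2025) require exchangeable errors. Neither fixed potential outcomes nor the residuals $W_i-x_i'\delta$ have this property in general.

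We borrow several ideas. The variance estimator uses the leave-out correction of Kline *et al.* (2020). Leverage $1/2$ also appears in Cattaneo *et al.* (2018), as a sufficient condition for variance estimation. For tests of a single mean, leave-one-out representations appear in Zhu and Duchi (2026) and *Leave-one-out testing by betting* (2027), and Martinez-Taboada and Ramdas (2026) combine finite-sample validity with Gaussian efficiency. Determinant weights remove the bias of least squares in Cox (1956) and Dereziński and Warmuth (2018). We also use Stein's (1972) equation and the Gaussian linearization of quadratic forms (Hubbard, 1959).

Section 2 explains the construction and states the results. Section 3 applies them to other specifications, and Section 4 concludes. The appendices contain the formal construction and all proofs.

## 2. Linear designs and exact tests

There are $n$ units with fixed potential outcomes and fixed controls $x_i\in\mathbb R^d$. Let $X$ stack the controls, and let $M$ be the orthogonal projection onto the complement of its column space. The leverage of unit $i$ is $1-M_{ii}$.

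### 2.1. The idea for a binary treatment

Consider (1.1) and the null that every treatment effect equals $\tau_0$. Under this null, the vector

$$a=\frac{M(Y-\tau_0W)}{\|M(Y-\tau_0W)\|} \tag{2.1}$$

is nonrandom. Up to scale, $S=a'W$ is the numerator of $\hat\tau-\tau_0$. Suppose treatments are independent with probabilities $\pi_i=x_i'\delta$. Then $S$ has mean zero and variance $V=\sum_i a_i^2\pi_i(1-\pi_i)$.

Redrawing treatments from the estimated design can misstate the law of $S$ even in the limit. Suppose the controls are indicators for cells of three units, $\pi_i=1/2$, and $\max_i|a_i|\to0$. Then $V=1/4$, while the plug-in variance tends to $1/6$. A two-sided 5% test based on $S$ rejects about 11% of the time.

We proceed differently. Call a function of $W$ *centered* if its mean is zero under every linear design. An exact test of size $\alpha$ is a function with values in $[0,1]$ that equals $\alpha$ plus a centered function. The statistic $\sum_iW_ig_i(W)$ is centered if

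(i) $g_i$ does not depend on $W_i$, and

(ii) $X'g(W)=0$ for every assignment.

Indeed, its mean is then $\mathbb E[\pi'g(W)]=0$. The difficulty is that residualizing $g$ to obtain (ii) usually destroys (i).

Our first observation is that an adjugate matrix satisfies both requirements. For *any* functions $\theta_i$, take

$$g(W)=\operatorname{adj}(I+M\Theta M)\,a,\qquad \Theta=\operatorname{diag}\big(\theta_i(W_i)\big).$$

With $\theta_i=sa_iW_i/M_{ii}$, an expansion of the determinant gives

$$W'g(W)\approx(S-s\tilde V)\exp\Big(sS-\frac{s^2}{2}\sum_{i,j}R_{ij}a_ia_jW_iW_j\Big),\qquad R_{ij}=\frac{M_{ij}^2}{M_{ii}M_{jj}},$$

where $\tilde V=\sum_i a_i^2W_i(MW)_i/M_{ii}$ is unbiased for $V$. This resembles the identity $\mathbb E[(S-sV)e^{sS}]=0$, which characterizes $N(0,V)$.

Our second observation is that the quadratic form in the exponent can be changed. Averaging over a Gaussian perturbation of $sa$ with covariance $\Sigma$ adds $\frac12\sum_{i,j}(1-R_{ij})\Sigma_{ij}W_iW_j$ to it. If $R_{ij}$ stays away from one for $i\neq j$, a complex $\Sigma$ can replace that form by any multiple of a variance estimator. Fourier inversion then yields centered approximations to smooth tests based on the $t$-statistic.

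### 2.2. Main results

Let treatments be vectors $W_i\in[-1,1]^J$, stacked into $W\in\mathbb R^{nJ}$. An $n\times n$ matrix acts on stacked vectors blockwise, so that $(MW)_i=\sum_jM_{ij}W_j$.

**Definition 2.1** (Linear design)**.** A *linear design* is a law under which $W_1,\dots,W_n$ are independent and $\mathbb E[W_i]=\Delta'x_i$ for some matrix $\Delta$.

A *score* is a vector $a\in\mathbb R^{nJ}$ with $Ma=a$ and $\|a\|=1$. As in (2.1), it is computed from the outcomes imputed under a sharp null, and is therefore nonrandom when that null holds.

**Definition 2.2** (Exact $p$-value)**.** An *exact $p$-value* is a rule for drawing $U\in[0,1]$ given $(X,a,W)$ such that $U$ is uniform for every $n$, every $X$, every nonrandom score, and every linear design.

We take large $U$ as evidence of a positive effect. The two-sided version is $2\min(U,1-U)$.

Let $S=a'W$ and $u=MW$. Define

$$\hat V=\sum_i(a_i'u_i)^2+\sum_i\frac{1}{M_{ii}}\,u_i'\Big(a_ia_i'-\sum_jM_{ij}^2\,a_ja_j'\Big)W_i. \tag{2.2}$$

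The first term is the robust variance estimator with the null imposed. The second removes its bias.

**Assumption 2.1.** *Every $2\times2$ principal submatrix of $M$ has eigenvalues at least $c>0$.*

**Assumption 2.2.** $\frac1n\sum_i|\sqrt n\,a_i|^8\le C$.

**Remark 2.1** (Many controls)**.** Assumption 2.1 says that deleting any two units leaves a Gram matrix of at least $cX'X$. It holds if every leverage is at most $(1-c)/2$, since each $2\times 2$ principal submatrix of $I-M$ then has trace at most $1-c$.

It also allows higher leverage. Suppose $X$ has independent standard Gaussian entries and $d/n\to\kappa<1$. For each unit vector $e$, the variable $e'Me$ has a beta distribution and concentrates exponentially near $1-\kappa$. A union bound and polarization show that the $2\times2$ principal submatrices converge uniformly to $(1-\kappa)I$ in probability. ■

**Theorem 2.1.** *For each $J$ there is an exact $p$-value $U$ with the following property. For all $c,C,\beta>0$ there is an $n_0$ such that*

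$$\mathrm P\Big(\big|U-\Phi\big(S/\sqrt{\hat V}\big)\big|>\beta\ \Big|\ X,a,W\Big)\le\beta$$

*for every dataset with $n\ge n_0$ that satisfies Assumptions 2.1 and 2.2, $\frac1n\sum_i|u_i|^4\le C$, and $\hat V\ge c$.*

Exactness requires neither assumption, and the rule does not depend on $c$ or $C$. The approximation holds dataset by dataset, however the data were generated.

The oracle draws an independent $W^*$ from the true design and reports $U^*=\mathrm P(a'W^*\le a'W\mid a,W)$. Write $V(a)=\sum_ia_i'\operatorname{Var}(W_i)a_i$.

**Corollary 2.2.** *Fix $J$ and let $n\to\infty$.*

*(1) Consider linear designs satisfying Assumption 2.1. Let $a^\circ$ be nonrandom scores satisfying Assumption 2.2 and $V(a^\circ)\ge c$. If $\|a-a^\circ\|=O_p(n^{-1/2})$, then $U-U^*\xrightarrow{p}0$.*

*(2) Consider any datasets whose maximal leverage tends to zero and that satisfy Assumption 2.2, $\frac1n\sum_i|u_i|^4\le C$, and $\sum_i(a_i'u_i)^2\ge c$. Then $U-\Phi(t)\xrightarrow{p}0$, where $t=S/\sqrt{\sum_i(a_i'u_i)^2}$. For (1.1) with score (2.1), the same holds for the usual heteroskedasticity-robust $t$-statistic.*

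For the score (2.1), let $a^\circ$ be its value under the null. The proximity condition in (1) holds if $\|My(0)\|^2\ge cn$ and the unit-level effects satisfy $\sum_i(\tau_i-\tau_0)^2=O(1)$. Part (1) therefore covers alternatives of order $n^{-1/2}$.

The next result shows that the leverage bound in Remark 2.1 cannot be improved.

**Theorem 2.3.** *For $n$ divisible by four, there are covariate matrices that span the intercept and have all leverages equal to $\frac12-\frac1n$, and scores with $|a_i|=n^{-1/2}$, for which the following holds. For any $\alpha\in(0,1)$, no sequence of tests $\varphi_n:\{0,1\}^n\to[0,1]$ satisfies both of these conditions:*

*(1) $\mathbb E[\varphi_n]=\alpha$ under every binary linear design.*

*(2) $\mathbb E|\varphi_n-\mathbb 1(U^*>1-\alpha)|\to0$ along every sequence of such designs with probabilities in $[1/5,4/5]$.*

In this example $\hat V$ remains consistent, so the approximate test based on $S/\sqrt{\hat V}$ does agree with the oracle. The obstruction is exactness itself.

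### 2.3. Discussion

Suppose a researcher interprets (1.1) on design-based grounds and regards assignments as independent. By Theorem 2.1, that researcher has already assumed enough for exact inference. Inverting the test gives a confidence set with exact coverage for a constant effect.

With heterogeneous effects, or with a misspecified design, Corollary 2.2(2) still applies. Under its conditions, $U$ inherits whatever asymptotic validity and power the robust $t$-test has.

The results have limits. Theorem 2.1 is an existence result: its rule is explicit, but our bounds converge very slowly, and we make no claim about power at realistic sample sizes. The rule uses auxiliary randomization. Finally, Assumption 2.1 is not necessary for each particular $X$. Matched pairs violate it and have an exact sign-flip test.

## 3. Applications and examples

### 3.1. Other specifications

The implicit designs in Chen's (2025) Theorem 3.1(1)–(3) and (5), Proposition 3.2, and Proposition C.15 all have linear means. The linear-odds design of Kline (2011) does not, and is not covered.

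*Multivalued treatments.* Let $W_i$ be the vector of arm indicators. The design is linear when assignments are independent and each arm's probability is linear in $x_i$.

*Panels.* Consider $Y_{it}=\alpha_i+x_i'\gamma_t+\tau W_{it}+\epsilon_{it}$ in a balanced panel with $J$ periods. Let $W_i$ be the treatment path, and let $a$ be the normalized residual of $Y-\tau_0W$ on the controls. Serial dependence is unrestricted. The statistic $t$ is the cluster-robust statistic with the null imposed.

*Instruments.* Let $W_i$ be an instrument that follows a linear design, and let $D_i$ be the endogenous treatment. Under exclusion and a constant effect $\tau_0$, the vector $Y-\tau_0D$ is nonrandom. Its normalized residual is a score. The resulting Anderson–Rubin test is exact at any instrument strength.

### 3.2. Dependent assignment

Exactness extends to mixtures of linear designs by averaging. For binary treatments, it also extends to complete randomization within strata whose indicators are spanned by $X$. To see this, note that Bernoulli designs with stratum-specific probabilities are linear. The stratum totals are complete and sufficient for this family, so $U$ is uniform conditional on them.

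### 3.3. Outcome models with unknown heteroskedasticity

The roles of outcome and treatment can be exchanged. Suppose that $w_i\in[-1,1]$ is a fixed regressor and that $Y_i\in[0,1]$ are independent with means $\tau w_i+x_i'\gamma$. To test $\tau=\tau_0$, apply Theorem 2.1 with

$$W=\frac{Y-\tau_0w}{1+|\tau_0|},\qquad a=\frac{Mw}{\|Mw\|}.$$

This gives a test of exact size under arbitrary heteroskedasticity, for instance in the linear probability model. Gossner and Schlag (2013) give conservative tests for this problem. Under the conditions of Corollary 2.2(2), ours agrees asymptotically with the robust $t$-test.

## 4. Conclusion

Linearity of the propensity score is usually seen as the price of giving a regression a causal interpretation. It also permits exact inference. Under a leave-two-out condition, not knowing the design costs nothing in finite-sample size and nothing in asymptotic power, even when the design cannot be learned. Finding a version with good power in moderate samples remains open.

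## Appendix A. Constructing the $p$-value

Fix $X$ and a score $a$. For $w\in[-1,1]^{nJ}$, write $S=a'w$ and $u=Mw$. A bounded complex function of $w$ is *centered* if its mean is zero under every linear design.

We write $|\cdot|$ for the Euclidean or Frobenius norm of a block, and $\|v\|_p=(\sum_i|v_i|^p)^{1/p}$. Without a subscript, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Primes denote transposition without conjugation, and $\mathrm i=\sqrt{-1}$.

The definitions below require only that the $2\times2$ principal submatrices of $M$ be nonsingular. The bounds use Assumptions 2.1 and 2.2.

### A.1. The determinant identity

**Lemma A.1.** *Let $v\in\mathbb C^{nJ}$ satisfy $Mv=v$. Let each $\theta_i$ be a bounded measurable complex function of $w_i$, and set $N=M\operatorname{diag}(\theta_i)M$. Then $w'\operatorname{adj}(I_n+N)\,v$ is centered.*

*Proof.* The expression is a sum over the $J$ coordinates, so it suffices to treat one of them. Let $g=\operatorname{adj}(I+N)v$. The adjugate is a polynomial in $N$ by Cayley–Hamilton, so $Mg=g$. Hence $g_i=m_i'g$, where $m_i$ is the $i$th column of $M$.

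Write $I+N=A+\theta_im_im_i'$, where $A$ does not depend on $w_i$. The identity $\det(A+pq')=\det A+q'\operatorname{adj}(A)p$ gives

$$g_i=\det\big(A+(\theta_im_i+v)m_i'\big)-\det\big(A+\theta_im_im_i'\big)=m_i'\operatorname{adj}(A)v.$$

Thus $g_i$ does not depend on $w_i$. Under a linear design with mean $\pi$, independence and $M\pi=0$ imply $\mathbb E[W'g]=\mathbb E[\pi'g]=0$. □

### A.2. Centered exponentials

Fix an integer $k\ge1$. In this appendix, constants in $\lesssim$ may depend on $(c,C,J,k)$. Define block-diagonal matrices $P$ and $E$ by

$$P_i=a_ia_i'\,\mathbb 1\big(|a_i|^2\le k/n\big),\qquad E_i=\frac{1}{M_{ii}}\Big(a_ia_i'-\sum_jM_{ij}^2P_j\Big).$$

Set

$$B=M(PM+E),\qquad B_0=M\operatorname{diag}(a_ia_i'/M_{ii}),\qquad \hat V_k=w'Bw.$$

Both $B$ and $B_0$ have diagonal blocks $a_ia_i'$. Taking $k=\infty$ gives (2.2).

Let $b_i=n^{-1/2}+n^{1/2}(|a_i|^2+|E_i|)$ and $D=\operatorname{diag}(b_i)$. The matrix $(M_{ij}^2)$ has row and column sums at most one, so it is a contraction on every $\ell^p$. Since $M_{ii}\ge c$, we have $\sum_i|E_i|^4\lesssim\sum_i|a_i|^8\lesssim n^{-3}$. It follows that

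$$|a_i|\le b_i,\qquad \|a\|_\infty\lesssim n^{-3/8},\qquad \|b\|_4\lesssim n^{-1/4},\qquad \|b\|\lesssim1. \tag{A.1}$$

From $\|P\|\le k/n$ and the definition of $b_i$,

$$\|D^{-1}\|\le\sqrt n,\qquad \|BD^{-1}\|+\|B_0D^{-1}\|\lesssim n^{-1/2}. \tag{A.2}$$

Since $\|w\|\lesssim\sqrt n$ and $\|Dw\|\lesssim1$, both $\hat V_k$ and $w'B_0w$ are bounded uniformly in $w$.

**Lemma A.2.** *There are centered functions $F_{s,\lambda}(w)$, polynomial in $(s,\lambda)\in\mathbb C^2$ and in $w$, such that*

$$F_{s,\lambda}(w)=e^{sS+\lambda\hat V_k}\big(S-s\hat V_k+r(s,\lambda;w)\big),\qquad |r(s,\lambda;w)|\lesssim\frac{1+|S|}{\sqrt{\log n}}.$$

*The bound holds for large $n$, uniformly in $w$ and over any fixed bounded set of $(s,\lambda)$.*

*Proof. Step 1: Definition.* Recall that $R_{ij}=M_{ij}^2/(M_{ii}M_{jj})$. Assumption 2.1 gives $\sum_jR_{ij}\le1/c$, and $1-R_{ij}\ge c^2$ for $i\ne j$.

For a block matrix $Z$, let $\mathcal TZ$ have zero diagonal blocks and off-diagonal blocks

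$$\frac{Z_{ij}}{1-R_{ij}}=Z_{ij}+\frac{R_{ij}}{1-R_{ij}}Z_{ij}.$$

Bounding the last term by row and column sums gives $\|\mathcal TZ\|\le(2+c^{-3})\|Z\|$. Define

$$A_1=\mathcal T\big(D^{-1}(B+B')D^{-1}\big),\qquad A_2=\mathcal T\Big(\Big[R_{ij}\frac{a_ia_j'}{b_ib_j}\Big]_{i,j}\Big),\qquad K=(B_0-B)D^{-1}.$$

The matrices $A_1$ and $A_2$ are symmetric with bounded norms. Moreover, $\|K\|\lesssim n^{-1/2}$ and $MK=K$.

Let $\eta\in\mathbb C^{nJ}$ be standard complex Gaussian, so that $\mathbb E[\eta\eta']=0$ and $\mathbb E[\bar\eta\eta']=I$. All expectations in this proof are over $\eta$. Set

$$\zeta=D\Big(\eta+\tfrac12(\lambda A_1+s^2A_2)\bar\eta\Big),\qquad \xi=sK\bar\eta .$$

Then $\Sigma\equiv\mathbb E[\zeta\zeta']=D(\lambda A_1+s^2A_2)D$ has zero diagonal blocks, and

$$(1-R_{ij})\Sigma_{ij}=\lambda(B+B')_{ij}+s^2R_{ij}a_ia_j'\quad(i\ne j),\qquad \mathbb E[\xi\zeta']=s(B_0-B). \tag{A.3}$$

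Define

$$z=sa+\zeta,\quad v=a+\xi,\quad \kappa_i=\big(\lambda+\tfrac{s^2}{2}\big)(a_i'w_i)^2,\quad \theta_i=\frac{z_i'w_i+\kappa_i}{M_{ii}}.$$

Let $\Psi=w'\operatorname{adj}(I+N)v$, as in Lemma A.1. It is centered for each $\eta$.

Put $\varepsilon=(\log n/n)^{1/4}$. Let $\mathcal E$ be the event that $D\eta$, $DA_1\bar\eta$, $DA_2\bar\eta$, and $K\bar\eta$ all have $\|\cdot\|_4\le\varepsilon$. Each has $\mathbb E\|\cdot\|_4^4\lesssim1/n$, so $\mathrm P(\mathcal E^c)\lesssim1/\log n$. The set $\mathcal E$ is bounded and does not depend on $(s,\lambda,w)$. Therefore

$$F_{s,\lambda}(w)=\mathbb E[\mathbb 1_{\mathcal E}\Psi]$$

is a centered polynomial.

*Step 2: Expansion.* Let

$$Q_1=\sum_{i,j}R_{ij}(z_i'w_i)(z_j'w_j),\qquad Q_2=\sum_i\frac{(u_i'v_i)(z_i'w_i)}{M_{ii}}.$$

We have $\|\kappa\|\lesssim n^{-1/2}$ and $\|\kappa\|_1\lesssim1$. On $\mathcal E$, the norms $\|z\|_4$, $\|v\|_4$, and $\|\theta\|_4$ are $O(\varepsilon)$. Hence $\|N\|\lesssim\varepsilon$, while $\|z\|^2$, $\|N\|_F^2$, and $|Q_1|$ are $O(\sqrt{\log n})$.

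Now $\operatorname{tr}N=\sum_iM_{ii}\theta_i$ and $\operatorname{tr}N^2=\sum_{i,j}M_{ij}^2\theta_i\theta_j=Q_1+O(n^{-1/5})$. For $p\ge3$, we have $|\operatorname{tr}N^p|\le\|N\|^{p-2}\|N\|_F^2$. The series for the logarithm gives

$$\det(I+N)=\exp\Big(sS+\zeta'w+\sum_i\kappa_i-\tfrac12Q_1+O(n^{-1/5})\Big).$$

Next,

$$w'(I+N)^{-1}v=w'v-w'Nv+(Nw)'(I+N)^{-1}Nv.$$

Here $|w'Nv-Q_2|\lesssim\|\kappa\|\,\|u\|\,\|v\|_\infty\lesssim\varepsilon$. Also $\|Nw\|\lesssim\varepsilon\sqrt n$ and $\|Nv\|\le\|\theta\|_4\|v\|_4\lesssim\varepsilon^2$. Thus, on $\mathcal E$,

$$e^{-sS}\Psi=e^{\zeta'w+\sum_i\kappa_i-Q_1/2+O(n^{-1/5})}\big(S+\xi'w-Q_2+O(n^{-1/5})\big). \tag{A.4}$$

*Step 3: Concentration.* Write $\zeta=D\Gamma\gamma$ and $\xi=\Xi\gamma$, where $\gamma$ is a real standard Gaussian vector, $\|\Gamma\|\lesssim1$, and $\|\Xi\|\lesssim n^{-1/2}$. A polynomial $p'\gamma+\gamma'Z\gamma$ has standard deviation $O(\|p\|+\|Z\|_F)$.

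We have $Q_1=z'Z_1z$ with $\|Z_1\|\lesssim1$. Its standard deviation is therefore at most a constant times

$$\|D\Gamma\|\big(1+\|D\Gamma\|_F\big)\lesssim n^{-1/4}.$$

Likewise $Q_2=v'Z_2z$, where $Z_2$ is block diagonal with $\|Z_2\|_F\lesssim\|u\|\lesssim\sqrt n$. By (A.1), its standard deviation is at most a constant times

$$\|DZ_2'a\|+\|\Xi\|\big(\|Z_2a\|+\|Z_2D\|_F\big)\lesssim\sqrt n\,\|b\|_\infty\|a\|_\infty+\|b\|_\infty\lesssim n^{-1/8}.$$

Moreover, $|\mathbb EQ_1|\lesssim\mathbb E\|z\|^2\lesssim1$. Since $B_0-B$ has zero diagonal blocks, (A.3) gives $\mathbb EQ_2=s\,w'B_0w$, which is also bounded.

The variables $\zeta'w$ and $\xi'w$ are mean-zero Gaussians with bounded absolute second moments. Hence $e^{\zeta'w}$ and $\xi'w$ have bounded moments of every fixed order.

Take the expectation of (A.4) on $\mathcal E$. By Cauchy–Schwarz, dropping the error terms and replacing $Q_1,Q_2$ by their means changes it by at most $(1+|S|)\,n^{-1/8}e^{O(\sqrt{\log n})}$. Removing the indicator afterwards changes it by $O\big((1+|S|)\mathrm P(\mathcal E^c)^{1/2}\big)$. Up to the error claimed in the lemma, $e^{-sS}F_{s,\lambda}$ therefore equals

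$$e^{\sum_i\kappa_i-\mathbb EQ_1/2}\ \mathbb E\big[e^{\zeta'w}(S+\xi'w-s\,w'B_0w)\big]. \tag{A.5}$$

*Step 4: Evaluation.* Complex linear forms $L_1,L_2$ in $\gamma$ satisfy $\mathbb Ee^{L_1}=e^{\mathbb E[L_1^2]/2}$ and $\mathbb E[L_2e^{L_1}]=\mathbb E[L_1L_2]\,\mathbb Ee^{L_1}$. By (A.3), expression (A.5) equals

$$\exp\Big(\sum_i\kappa_i-\tfrac12\mathbb EQ_1+\tfrac12w'\Sigma w\Big)(S-s\hat V_k).$$

We have $\mathbb EQ_1=\sum_{i,j}R_{ij}\,w_i'(s^2a_ia_j'+\Sigma_{ij})w_j$ and $R_{ii}=1$. By (A.3) again, the exponent is

$$\lambda\sum_i(a_i'w_i)^2+\frac\lambda2\sum_{i\ne j}w_i'(B+B')_{ij}w_j=\lambda\hat V_k.$$

Since $\hat V_k$ is bounded, the lemma follows. □

### A.3. From exponentials to probabilities

For $j=0,\dots,k$, let $\ell_j(p)=(1-|kp-j|)_+$ on $[0,1]$. These functions sum to one, and $\mu_j\equiv\int_0^1\ell_j\ge1/(2k)$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[1/k,k]$, and zero outside $[1/(2k),2k]$. Define Lipschitz functions on $\mathbb R^2$ by

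$$T_j(y)=\chi(y_2)\big(\ell_j(\Phi(y_1/\sqrt{y_2}))-\mu_j\big),$$

with value zero wherever $\chi(y_2)=0$.

**Lemma A.3.** *There are real centered functions $F_0,\dots,F_k$, determined by $(X,a,k)$ and summing to zero, such that*

$$\max_j\ \sup_w\big|F_j(w)-T_j(S,\hat V_k)\big|\le\frac1{2k^2} \tag{A.6}$$

*whenever Assumptions 2.1 and 2.2 hold and $n\ge n_1(c,C,J,k)$.*

*Proof.* Let

$$f_j(x)=\frac1{\Phi'(x)}\int_x^\infty\big(\ell_j(\Phi(t))-\mu_j\big)\Phi'(t)\,dt.$$

Then $xf_j-f_j'=\ell_j\circ\Phi-\mu_j$. The integral over the whole line is zero, so $|f_j(x)|\le\Phi(-|x|)/\Phi'(x)$. Hence $f_j$, $xf_j$, and $f_j'$ are bounded.

Put $g_j(y)=\chi(y_2)\,y_2^{-1/2}f_j(y_1/\sqrt{y_2})$. Then $(1+|y_1|)g_j$ and $\partial_1g_j$ are bounded, $\sum_jg_j=0$, and

$$y_1g_j-y_2\,\partial_1g_j=T_j. \tag{A.7}$$

Choose a real Schwartz function $\vartheta(y)=\int e^{\mathrm i\omega'y}\hat\vartheta(\omega)\,d\omega$ on $\mathbb R^2$, with integral one and with $\hat\vartheta$ smooth and compactly supported. Define

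$$F_j(w)=\operatorname{Re}\int g_j(y)\Big[\int\hat\vartheta(\omega)\,e^{-\mathrm i\omega'y}F_{\mathrm i\omega_1,\mathrm i\omega_2}(w)\,d\omega\Big]dy.$$

For fixed $(X,a)$, the bracket is centered and decays rapidly in $y$, uniformly in $w$. By Fubini's theorem, $F_j$ is centered. Also $\sum_jF_j=0$.

Let $y_0=(S,\hat V_k)$. By Lemma A.2, the bracket equals

$$S\vartheta(y_0-y)-\hat V_k\,\partial_1\vartheta(y_0-y)+\int\hat\vartheta(\omega)\,r(\mathrm i\omega;w)\,e^{\mathrm i\omega'(y_0-y)}d\omega. \tag{A.8}$$

After integration by parts, the first two terms contribute

$$\int\big(Sg_j(y)-\hat V_k\,\partial_1g_j(y)\big)\vartheta(y_0-y)\,dy.$$

By (A.7), the expression in parentheses is $T_j(y_0)+O(|y-y_0|)$, with a constant depending only on $k$. We rescale $\vartheta$, depending only on $k$, so that this contribution is within $1/(4k^2)$ of $T_j(y_0)$.

The function $r$ is entire in $(s,\lambda)$. By Cauchy's estimates, its derivatives up to order four satisfy the bound of Lemma A.2. Integrating by parts shows that the last term of (A.8) is at most a constant times

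$$\frac{1+|S|}{\sqrt{\log n}}\,(1+|y-y_0|)^{-4}.$$

Finally, $1+|S|\le(1+|y_1|)(1+|y-y_0|)$, and $(1+|y_1|)g_j$ is bounded. This term therefore contributes $O(1/\sqrt{\log n})$ to $F_j$, uniformly in $w$. □

**The rule.** Given $(X,a)$, select the largest $k\le n$ for which (A.6) holds. If there is none, or if a $2\times2$ principal submatrix of $M$ is singular, draw $U$ uniformly. Do the same if the residual defining the score is zero. Otherwise, draw an index $j$ with probability

$$p_j(W)=\mu_j+(1-1/k)F_j(W),$$

and then draw $U$ from the density $\ell_j/\mu_j$.

The $p_j$ sum to one. Since $T_j\ge-\mu_j$, (A.6) gives $p_j\ge\mu_j/k-1/(2k^2)\ge0$ for every assignment. The rule is therefore well defined.

## Appendix B. Proofs

*Proof of Theorem 2.1.* The selected $k$ depends only on $(X,a)$. If $a$ is nonrandom and the design is linear, then $\mathbb E[p_j(W)]=\mu_j$. Hence $U$ has density $\sum_j\ell_j=1$. This proves exactness.

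For the approximation, constants now depend only on $(c,C,J)$. For block-diagonal $A$ and $P$, define

$$\mathcal V(A,P)=\sum_iu_i'P_iu_i+\sum_i\frac1{M_{ii}}\,u_i'\Big(A_i-\sum_jM_{ij}^2P_j\Big)W_i.$$

This map is linear in $(A,P)$. By Cauchy–Schwarz,

$$|\mathcal V(A,P)|\lesssim\big(\|A\|_F+\|P\|_F\big)\big(\sqrt n+\|u\|_4^2\big). \tag{B.1}$$

Take $A_i=a_ia_i'$, and take $P$ as in Section A.2. Then $\hat V=\mathcal V(A,A)$ and $\hat V_k=\mathcal V(A,P)$. Assumption 2.2 gives

$$\|A\|_F^2\lesssim\frac1n,\qquad \|A-P\|_F^2\le\frac{n^2}{k^2}\sum_i|a_i|^8\lesssim\frac1{nk^2}.$$

Thus $c\le\hat V\lesssim1$ and $|\hat V_k-\hat V|\lesssim1/k$.

Fix a large $k_0$. By Lemma A.3, the selected $k$ is at least $k_0$ once $n\ge\max\{k_0,n_1(c,C,J,k_0)\}$. Then $\chi(\hat V_k)=1$, and $q\equiv\Phi(S/\sqrt{\hat V_k})$ is within $O(1/k)$ of $\Phi(S/\sqrt{\hat V})$.

By (A.6), the indices with $\ell_j(q)=0$ have total probability at most $2/k$. For every other index, $|U-q|\le2/k$. Choosing $k_0$ large in terms of $\beta$ completes the proof. □

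*Proof of Corollary 2.2.* (1) With probability tending to one, $a$ satisfies Assumption 2.2 with a larger constant. Let $\pi=\mathbb E[W]$ and $e=W-\pi$. Then $u_i=\sum_jM_{ij}e_j$ is a sum of independent mean-zero terms, with bounded $e_j$ and $\sum_jM_{ij}^2\le1$. Hence $\mathbb E|u_i|^4\lesssim1$ and $\|u\|_4^4=O_p(n)$.

Form $B$ from $a^\circ$ with $k=\infty$. Since $\pi'B=0$, we have

$$\hat V(a^\circ)=e'Be+e'B\pi.$$

The diagonal blocks of $B$ are $a_i^\circ a_i^{\circ\prime}$, so the mean is $V(a^\circ)$. Since $B\pi=ME\pi$, the variance is at most a constant times

$$\|B\|_F^2+\|B\pi\|^2\lesssim\|P\|_F^2+\|E\|_F^2\lesssim1/n.$$

By (B.1),

$$|\hat V(a)-\hat V(a^\circ)|\le\|a-a^\circ\|\big(\|a\|_\infty+\|a^\circ\|_\infty\big)\,O_p(\sqrt n)=o_p(1).$$

Also $V(a)-V(a^\circ)=o_p(1)$, so $\hat V(a)/V(a)\xrightarrow{p}1$. This much uses Assumption 2.1 only through $M_{ii}\ge c$.

Theorem 2.1 now gives $U-\Phi(S/\sqrt{V(a)})\xrightarrow{p}0$. Given $a$, the variable $a'W^*$ has mean zero and variance $V(a)$. The Berry–Esseen theorem gives

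$$\big|U^*-\Phi(S/\sqrt{V(a)})\big|\lesssim\|a\|_\infty/\sqrt{V(a)}\xrightarrow{p}0.$$

(2) Let $h$ be the maximal leverage. Assumption 2.1 holds eventually. The matrix $I-(M_{ij}^2)$ has absolute row sums at most $3h$. The second term of (2.2) is therefore $O(h\|a\|_4^2\|u\|)=O(h)$, and Theorem 2.1 gives the first claim.

For (1.1), the usual robust statistic $t_1$ replaces $a$ by $a-Su/\|u\|^2$ in the denominator of $t$. The two statistics have the same sign, and for $S\ne0$,

$$\big|1/|t_1|-1/|t|\big|\le\|u\|_4^2/\|u\|^2.$$

Since $c\le\|a\|_\infty^2\|u\|^2$, we have $\|u\|^2\gtrsim n^{3/4}$. The right side is thus $O(n^{-1/4})$. The claim follows because $x\mapsto\Phi(1/x)$ is uniformly continuous on $(0,\infty)$. □

*Proof of Theorem 2.3.* Split the units into $G=n/2$ pairs. Choose signs $\sigma_1,\dots,\sigma_G$ that sum to zero, and set $a_i=\sigma_g/\sqrt n$ for both members of pair $g$. Let the columns of $X$ span the vectors that are constant within pairs and orthogonal to $a$. This space contains the intercept, and every leverage is $\frac12-\frac1n$.

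For $p\in[0,1]^G$, let $\mathrm P_p$ treat units independently, with probability $p_g$ in pair $g$. The mean and variance of $S$ are

$$L(p)=\frac2{\sqrt n}\sum_g\sigma_gp_g,\qquad V(p)=\frac1G\sum_gp_g(1-p_g).$$

The binary linear designs are the $\mathrm P_p$ with $L(p)=0$.

Suppose $\varphi_n$ satisfies (1) and (2). The polynomial $\mathbb E_p[\varphi_n]-\alpha$ has degree at most two in each $p_g$. By (1), it vanishes on a relatively open subset of the hyperplane $L=0$. Hence

$$\mathbb E_p[\varphi_n]-\alpha=L(p)\,Q_n(p)$$

for a polynomial $Q_n$. Because $L$ has degree one in every $p_g$, the polynomial $Q_n$ is affine in each coordinate. We show that this is incompatible with (2).

Restrict $p$ to $[0.21,0.79]^G$, and let $p^\circ=p-L(p)\sigma/\sqrt n$. Then $L(p^\circ)=0$. If $L(p)$ is bounded and $n$ is large, then $p^\circ\in[1/5,4/5]^G$, and the product formula for the $\chi^2$-divergence gives

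$$\chi^2(\mathrm P_p\,\|\,\mathrm P_{p^\circ})\le e^{7L(p)^2}-1. \tag{B.2}$$

This bound has two consequences. First, $Q_n$ is uniformly bounded on this box for large $n$. For $|L|\ge1$, we have $|Q_n|\le1$. For $0<|L|<1$, Cauchy–Schwarz gives $|LQ_n|\le(e^{7L^2}-1)^{1/2}\lesssim|L|$. The case $L=0$ follows by continuity.

Second, let $z=\Phi^{-1}(1-\alpha)$. Condition (2) holds along every sequence of designs, and hence uniformly. With the Berry–Esseen theorem, it gives $\mathbb E_{p^\circ}|\varphi_n-\mathbb 1(S>z\sqrt{V(p^\circ)})|\to0$. By (B.2), the same holds under $\mathrm P_p$. Therefore

$$Q_n(p)=q\big(L(p),V(p)\big)+o(1),\qquad q(m,v)\equiv\frac{\Phi(m/\sqrt v-z)-\alpha}{m},$$

uniformly when $|L(p)|$ is bounded away from zero and infinity. The function $q$ extends continuously to $m=0$ and is bounded for $v\in[0.16,0.25]$.

Fix $m>0$ and let $\bar p_g=\frac12+m\sigma_g/\sqrt n$. Then $L(\bar p)=m$ and $V(\bar p)\to1/4$. Let $p_g=\bar p_g\pm\frac14$, with independent fair signs. Then $V(p)\to3/16$, and $L(p)$ converges in distribution to $N(m,1/8)$.

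Since $Q_n$ is affine in each coordinate, $Q_n(\bar p)=\mathbb E[Q_n(p)]$. Boundedness allows us to pass to the limit. For standard normal $Z$,

$$q(m,1/4)=\mathbb E\big[q(m+Z/\sqrt8,\ 3/16)\big]\qquad\text{for every }m>0.$$

Now let $m\to\infty$. The left side is $(1-\alpha)/m+o(m^{-3})$. On the right, the event $|Z|/\sqrt8>m/2$ contributes an exponentially small amount. Expanding $1/(m+Z/\sqrt8)$ on its complement shows that the right side is

$$(1-\alpha)\Big(\frac1m+\frac1{8m^3}\Big)+o(m^{-3}).$$

The two sides differ for large $m$, a contradiction. □
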